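\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\perm}{\mathrm{perm}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof of the Instance Based Approximation\\ to Profile Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Charikar, Shiragur and Sidford proved that an $\exp(-O(k\log n))$-approximate profile maximum likelihood (PML) distribution can be computed in polynomial time, where $n$ is the sample size and $k$ is the number of distinct observed frequencies. We give a short, self-contained proof of this theorem. The algorithm is deterministic: it fits a Poisson mixture to the frequencies, cuts the mixing distribution into consecutive slices, and takes one point from each slice. The analysis needs no matrix rounding. It rests on the AM--GM inequality, the classical bound $e^{-N}$ for doubly stochastic permanents, and an exchange argument with two transpositions. If randomness is allowed, sampling from the posterior of the fitted mixture gives a still shorter proof and a better approximation factor, which is $\exp(-O(\sqrt n))$ in the worst case.
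\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetric property of a distribution, such as its entropy or support size, ignores the names of the domain elements. To estimate such a property from $n$ independent samples it is natural to keep only the \emph{profile} of the sample, the multiset of observed frequencies. A distribution under which the observed profile is most likely is called a profile maximum likelihood (PML) distribution \cite{OSVZ04}. Evaluating the property at a PML distribution, or at a good approximation to one, is sample optimal for several basic properties over a range of accuracies \cite{ADOS17}.

Anari, Charikar, Shiragur and Sidford \cite{ACSS20b} showed how to compute an $\exp(-O(k\log n))$-approximate PML distribution in polynomial time when the profile has $k$ distinct frequencies. Their proof builds on two earlier papers \cite{CSS19,ACSS20a} and adds a matrix rounding theorem derived from deep results on highly connected graphs. Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} later found a simpler matrix rounding step and kept the other ingredients. Theirs is the simplest earlier proof that we know.

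In this paper we prove the theorem from first principles, using no lemma from these four papers. Apart from textbook facts such as Stirling's formula and Birkhoff's theorem, we rely only on polynomial time linear and convex programming.

\paragraph{Notation and basic definitions:}
The domain $\D$ may be finite or infinite. We write $\Delta^S$ for the set of discrete distributions on a set $S$, and $[N]$ for $\{1,\dots,N\}$. The profile $\phi$ of a sequence in $\D^n$ records its distinct nonzero frequencies $m_1,\dots,m_k$, together with the number $\phi_j$ of elements that occur exactly $m_j$ times. Thus $\sum_j m_j\phi_j=n$, and $n$ is called the length of $\phi$. Let $\bbP(p,\phi)$ be the probability that $n$ independent samples from $p$ have profile $\phi$. A distribution $p'\in\Delta^\D$ is a \emph{$\beta$-approximate PML distribution} if
\[
\bbP(p',\phi)\ge\beta\cdot\bbP(p,\phi)\qquad\text{for all }p\in\Delta^\D .
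\]
Every distribution is optimal when $n=1$, so we assume $n\ge2$.

Let $\Poi(r,m)=e^{-r}r^m/m!$, with $0^0=1$. As a function of $r\ge0$ this is largest at $r=m$, and we denote the maximum by $\kappa(m)=m^me^{-m}/m!$. The sequence $\kappa(0),\kappa(1),\dots$ is decreasing, and $\kappa(m)\ge1/(e\sqrt m)$ for $m\ge1$ by Stirling's formula. The permanent of an $N\times N$ matrix is $\perm(B)=\sum_\sigma\prod_xB_{x\sigma(x)}$, where $\sigma$ ranges over the permutations of $[N]$.

\paragraph{Paper organization:}
Section~\ref{sec:results} states the results and compares the proof with earlier ones. Section~\ref{sec:convex} sets up the convex relaxation. Section~\ref{sec:det} rounds it deterministically and proves the main theorem. Section~\ref{sec:rand} gives the randomized alternative and can be read directly after Section~\ref{sec:convex}. Appendix~\ref{app:perm} recalls the short proof of the classical permanent bound.

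\section{Results}\label{sec:results}

\paragraph{Distinct frequencies:}
Our main contribution is a new proof of the following statement, which is Theorem~2.1 of \cite{ACSS20b}.

\begin{theorem}[Approximate PML]\label{thm:main}
For every profile of length $n$ with $k$ distinct frequencies, an $\exp(-O(k\log n))$-approximate PML distribution can be computed deterministically in time polynomial in $n$.
\end{theorem}

Both bounds are uniform in the size of the domain.

\paragraph{A sharper randomized guarantee:}
Our relaxation loses only the factor
\[
\gamma_\phi=\prod_{j=1}^k\kappa(\phi_j),
\]
and a randomized rounding loses only a constant more.

\begin{theorem}[Randomized approximate PML]\label{thm:rand}
There is a randomized algorithm with expected running time polynomial in $n$ whose output, for every $\delta\in(0,1)$, is a $(\delta\gamma_\phi/11)$-approximate PML distribution with probability at least $1-\delta$. Moreover,
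\[
\gamma_\phi\ \ge\ \Big(\frac{k^2}{e^3n}\Big)^{k/2}\ \ge\ \exp(-\sqrt{en}).
\]
\end{theorem}

For constant $\delta$, this removes the logarithm from the worst case guarantee $\exp(-O(\sqrt n\log n))$ of \cite{ACSS20a,ACSS20b,CJSS22}. We do not try to optimize the running time in either theorem.

\subsection{Related work}

Charikar, Shiragur and Sidford \cite{CSS19} introduced the plan of discretizing the probabilities, solving a convex relaxation and rounding, and we follow this plan too. Their relaxation maximizes an entropy-like function of a matrix whose rows are probability values and whose columns are frequencies. The proof of Theorem~\ref{thm:main} in \cite{ACSS20b} combines it with four ingredients:
\begin{enumerate}
\item the analysis of the relaxation through Bethe and Sinkhorn permanents, from \cite{ACSS20a};
\item a linear program that leaves $O(k)$ nonzero rows;
\item a procedure that removes $O(k)$ mass from the matrix so that all row and column sums become integers, based on graph factors with degrees prescribed modulo an integer, spanning tree packing, and the enumeration of near-minimum cuts;
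\item a procedure from \cite{ACSS20a} that places the removed mass on newly created probability values, with a bound on the resulting change in the objective.
\end{enumerate}
The proof in \cite{CJSS22} replaces the third ingredient by a sequence of fractional $2\times2$ swaps and imports the other three. That paper also obtains guarantees for coarse discretizations, which we do not pursue.

Our relaxation is instead the nonparametric maximum likelihood estimator for Poisson mixtures, which goes back to Kiefer and Wolfowitz \cite{KW56}. Han, Niles-Weed, Shen and Wu \cite[Appendix~D]{HNSW25} already view this estimator as a convex relaxation of PML, and Ma and Yang \cite{MY25} study it as a tractable alternative to PML. We therefore claim no novelty for the relaxation. What is new, to our knowledge, is the two ways of rounding it to an approximate PML distribution.

Several smaller steps also have precedents. The existence of a sparse solution is classical for mixtures \cite{Lin83} and parallels the second ingredient above. Random hashing is used to shrink the domain in \cite[Appendix~E]{HMQ26}. Lemma~\ref{lem:fix} is an uncrossing argument and is a discrete relative of the swaps in \cite{CJSS22}. Lemma~\ref{lem:perm} is due to Bang and Friedland \cite{Ban76,Fri79}; the earlier proofs also use it, in the form of the Sinkhorn lower bound in the first ingredient. Finally, Lemma~\ref{lem:post} is an instance of the harmonic mean identity of Bayesian statistics \cite{NR94}.

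\subsection{Overview of techniques}

We may assume that the domain has $N\le n^2$ elements. After Poissonization, the task is to choose $N$ Poisson means, with no constraint on their sum, that make the observed multiset of frequencies likely. The relaxation treats the means as independent draws from a mixing distribution $w$ and optimizes over $w$. One application of AM--GM shows that its optimum is at least $\gamma_\phi$ times the true one.

To round $w$, we cut it from left to right into $N$ slices, each of which accounts for one domain element in expectation. The posterior probabilities of the slices given the frequencies form a doubly stochastic matrix, whose permanent is therefore large. If every slice were supported on a single point, we would be done. Since $w$ has $O(k)$ atoms, only $O(k)$ slices contain more than one point.

These exceptional slices are the counterpart of the fractional row sums in the earlier proofs, and we handle them inside the permanent. Because both the slices and the frequencies are sorted, forcing the $x$th slice to be matched with the $x$th frequency costs at most a factor $N^2$. A slice that is matched with one fixed frequency can then be replaced, at no loss, by its best point for that frequency.

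\section{Convex Relaxation to PML}\label{sec:convex}

Let $N=\min(|\D|,n^2)$ and identify $[N]$ with a subset of $\D$. To account for unseen elements, set $m_0=0$ and $\phi_0=N-\sum_{j=1}^k\phi_j\ge0$. Let
\[
c_1\le c_2\le\dots\le c_N
\]
be the list in which $m_j$ appears $\phi_j$ times, for $j=0,\dots,k$. It has $M=N!/\prod_{j=0}^k\phi_j!$ distinct rearrangements.

\paragraph{Poissonization:}
For a nonzero vector $\lambda\in\mathbb{R}_{\ge0}^N$, define
\[
F(\lambda)=\frac1{N!}\sum_\sigma\prod_{x=1}^N\Poi(\lambda_x,c_{\sigma(x)}).
\]
Then $M\cdot F(\lambda)$ is the probability that independent Poisson variables with means $\lambda_1,\dots,\lambda_N$ form a rearrangement of $c$. Conditioned on their sum being $n$, these variables are distributed as the frequencies of $n$ samples from $p_\lambda=\lambda/\|\lambda\|_1$. Hence
\begin{equation}\label{eq:poisson}
M\cdot F(\lambda)=\Poi(\|\lambda\|_1,n)\cdot\bbP(p_\lambda,\phi)\le\kappa(n)\cdot\bbP(p_\lambda,\phi),
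\end{equation}
with equality when $\|\lambda\|_1=n$.

\paragraph{Discretization:}
Let $\eta=\log(1+1/N)$ and $R=\{i\eta: 1\le i\le n(N+1)\}$. Note that $\frac1{N+1}\le\eta\le\frac1N$. We choose this spacing because $e^{-\eta}$ is rational.

\begin{lemma}\label{lem:reduce}
If $\lambda\in R^N$ satisfies $F(\lambda)\ge\beta\max_{\mu\in R^N}F(\mu)$, then $p_\lambda$ is a $\frac{\beta}{2e}$-approximate PML distribution.
\end{lemma}

\begin{proof}
Fix $p\in\Delta^\D$. We first find $q\in\Delta^{[N]}$ with $\bbP(q,\phi)\ge\frac12\bbP(p,\phi)$. If $N=|\D|$, take $q=p$. Otherwise $N=n^2$. Map the elements in the support of $p$ independently and uniformly into $[N]$, and let $q$ be the image of $p$. For any fixed sequence of length $n$, the map merges two of its elements with probability at most $\binom n2/N\le\frac12$, and otherwise it preserves the profile. So $\E\,\bbP(q,\phi)\ge\frac12\bbP(p,\phi)$, and some map gives the required $q$.

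Now round each $nq_x$ up to the nearest point $\mu_x\in R$. This adds at most $1/N$, so $\Poi(\mu_x,m)\ge e^{-1/N}\Poi(nq_x,m)$ for all $m$, and therefore $F(\mu)\ge F(nq)/e$. Using \eqref{eq:poisson} at both ends,
\[
\kappa(n)\,\bbP(p_\lambda,\phi)\ \ge\ MF(\lambda)\ \ge\ \frac\beta e\,MF(nq)\ =\ \frac\beta e\,\kappa(n)\,\bbP(q,\phi)\ \ge\ \frac{\beta}{2e}\,\kappa(n)\,\bbP(p,\phi).\qedhere
\]
\end{proof}

\paragraph{The convex program:}
For a nonnegative vector $w$ indexed by $R$, define
\[
f_w(m)=\sum_{r\in R}w_r\Poi(r,m)\qquad\text{and}\qquad L(w)=\prod_{y=1}^Nf_w(c_y)=\prod_{j=0}^kf_w(m_j)^{\phi_j}.
\]
The relaxation maximizes the concave function $\log L(w)$ over $w\in\Delta^R$. The next two lemmas bound its value and show how to solve it.

\begin{lemma}\label{lem:relax}
$\max_{w\in\Delta^R}L(w)\ge\gamma_\phi\max_{\lambda\in R^N}F(\lambda)$.
\end{lemma}

\begin{proof}
Given $\lambda\in R^N$, let $w$ be the empirical distribution of its coordinates, and put $z_j=\phi_j/(Nf_w(m_j))$. Then
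\[
MF(\lambda)\prod_{j=0}^kz_j^{\phi_j}\ \le\ \prod_{x=1}^N\Big(\sum_{j=0}^kz_j\Poi(\lambda_x,m_j)\Big)\ \le\ \Big(\sum_{j=0}^kz_jf_w(m_j)\Big)^N=1 .
\]
For the first inequality, expand the product and keep the terms in which each $j$ is chosen exactly $\phi_j$ times. The second is AM--GM. Rearranging and using $\kappa(\phi_0)\ge\kappa(N)$ gives
\[
\frac{L(w)}{F(\lambda)}\ \ge\ M\prod_{j=0}^k\Big(\frac{\phi_j}N\Big)^{\phi_j}=\frac{\prod_{j=0}^k\kappa(\phi_j)}{\kappa(N)}\ \ge\ \gamma_\phi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:solve}
In deterministic $\poly(n)$ time one can find a rational $w\in\Delta^R$ that has at most $k+2$ nonzero entries and satisfies $L(w)\ge\frac12\max_{v\in\Delta^R}L(v)$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:rational}
\Poi(i\eta,m)=\frac{\eta^m}{m!}\cdot i^m\Big(\frac N{N+1}\Big)^i .
\end{equation}
So, up to a factor that depends only on $j$, each $f_w(m_j)$ is a linear form in $w$ whose coefficients are positive rationals with $\poly(n)$ bits. Dropping these factors shifts $\log L$ by a constant. The result is a concave function on a simplex of dimension $\poly(n)$ that is $2^{\poly(n)}$-Lipschitz and can be evaluated to any precision in polynomial time. The ellipsoid method maximizes such a function to within additive error $\log2$ in polynomial time \cite[Chapter~4]{GLS88}. Let $w^*$ be the rational point it returns.

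By linear programming, find a vertex $w$ of the polytope
\[
\{w\in\Delta^R: f_w(m_j)=f_{w^*}(m_j)\text{ for }j=0,\dots,k\}.
\]
Then $L(w)=L(w^*)$. The polytope is defined by nonnegativity and $k+2$ equations, so $w$ has at most $k+2$ nonzero entries.
\end{proof}

\section{Algorithm and Proof of Theorem~\ref{thm:main}}\label{sec:det}

It remains to turn a sparse $w\in\Delta^R$ into a vector $\lambda\in R^N$ for which $F(\lambda)$ is not much smaller than $L(w)$. Define
\[
\rho(r)=\sum_{y=1}^N\frac{\Poi(r,c_y)}{f_w(c_y)}>0,\qquad\text{so that}\qquad\sum_{r\in R}w_r\rho(r)=N .
\]
If $w$ is viewed as a prior on the means, then $w_r\rho(r)$ is the posterior expected number of elements with mean $r$.

\begin{algorithm}[H]
\caption{SlicePML$(\phi)$}\label{alg:slice}
\begin{algorithmic}[1]
\State Compute $w$ as in Lemma~\ref{lem:solve}.
\State Tile $[0,N]$ from left to right, in increasing order of $r$, by intervals $I_r$ of length $w_r\rho(r)$.
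\State For each $x\in[N]$, let $S_x$ be the set of $r$ for which $I_r\cap[x-1,x]$ has positive length.
\State For each $x\in[N]$, let $\lambda_x$ be a point $r\in S_x$ that maximizes $\Poi(r,c_x)$.
\State Return $p_\lambda=\lambda/\|\lambda\|_1$.
\end{algorithmic}
\end{algorithm}

The following lemma gives the guarantee of Steps 2--4. We prove it in Section~\ref{sec:slice}.

\begin{lemma}[Slicing]\label{lem:slice}
If $w\in\Delta^R$ has $d$ nonzero entries, then Steps 2--4 produce a vector $\lambda\in R^N$ with $F(\lambda)\ge\kappa(N)\,N^{-2(d-1)}L(w)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:slice}, \ref{lem:solve} and~\ref{lem:relax},
\[
F(\lambda)\ge\tfrac12\,\kappa(N)\,N^{-2(k+1)}\,\gamma_\phi\max_{\mu\in R^N}F(\mu).
\]
Since $N\le n^2$ and $1\le\phi_j\le n$ for $j\ge1$, we have $\kappa(N)\ge1/(en)$ and $\gamma_\phi\ge(e\sqrt n)^{-k}$. Lemma~\ref{lem:reduce} now shows that $p_\lambda$ is an $\exp(-O(k\log n))$-approximate PML distribution.

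Step 1 takes polynomial time. The factors $\eta^m/m!$ in \eqref{eq:rational} cancel in $\rho$ and do not affect Step 4, and $\eta$ cancels in Step 5. So Steps 2--5 can be carried out exactly in polynomial time, on rationals with $\poly(n)$ bits.
\end{proof}

\subsection{Two facts about permanents and proof of Lemma~\ref{lem:slice}}\label{sec:slice}

The first fact is the weak form of the van der Waerden bound. Its elementary proof is in Appendix~\ref{app:perm}.

\begin{lemma}[\cite{Ban76,Fri79}]\label{lem:perm}
Every $N\times N$ doubly stochastic matrix $B$ with positive entries satisfies $\perm(B)\ge e^{-N}$.
\end{lemma}

The second fact says that, for a suitably ordered matrix, prescribing a few fixed points of the permutation loses little.

\begin{lemma}[Fixed points]\label{lem:fix}
Let $B$ be a nonnegative $N\times N$ matrix such that
\begin{equation}\label{eq:tp}
B_{xy}B_{x'y'}\ge B_{xy'}B_{x'y}\qquad\text{whenever }x<x'\text{ and }y<y'.
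\end{equation}
Then for every $J\subseteq[N]$,
\[
\perm(B)\le N^{2|J|}\sum_{\sigma:\ \sigma(x)=x\ \forall x\in J}\ \prod_{x=1}^NB_{x\sigma(x)} .
\]
\end{lemma}

\begin{proof}
Call $\prod_uB_{u\sigma(u)}$ the weight of $\sigma$. An inversion is a pair of positions $u<v$ with $\sigma(u)>\sigma(v)$. By \eqref{eq:tp}, exchanging the two values of an inversion does not decrease the weight.

Fix $x\in J$. We claim that any $\sigma$ can be made to fix $x$ by at most two such exchanges, each involving position $x$. Suppose that $\sigma(x)>x$; the case $\sigma(x)<x$ follows by reversing the order of the rows and of the columns. Since $\sigma$ does not map $[x]$ onto itself, some position $v>x$ has $\sigma(v)\le x$. Choose such a $v$ with $\sigma(v)$ largest, and exchange the values of the inversion $(x,v)$. If position $x$ now holds the value $x$, we are done. Otherwise it holds a smaller value, and by the choice of $v$ the value $x$ sits at a position $u<x$. Then $(u,x)$ is an inversion, and exchanging its values proves the claim.

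The original permutation is determined by the final one and the pair $(v,u)\in[N]^2$, where we record an omitted exchange as $x$. Hence $\perm(B)\le N^2B_{xx}\perm(B')$, where $B'$ is $B$ with row $x$ and column $x$ deleted. The matrix $B'$ again satisfies \eqref{eq:tp}, so the lemma follows by induction on $|J|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
For $x,y\in[N]$, define the slice $w^x$ and the matrix $B$ by
\[
w^x_r=\frac{|I_r\cap[x-1,x]|}{\rho(r)},\qquad B_{xy}=\frac{f_{w^x}(c_y)}{f_w(c_y)}>0 .
\]
The slice $w^x$ has support $S_x$. The columns of $B$ sum to $1$ because $\sum_xw^x=w$. Row $x$ sums to $\sum_rw^x_r\rho(r)=1$. So $B$ is doubly stochastic.

Next we check \eqref{eq:tp}. Let $x<x'$ and $y<y'$. Any $r\in S_x$ and $r'\in S_{x'}$ satisfy $r\le r'$, and $c_y\le c_{y'}$, so
\[
\frac{\Poi(r,c_y)\,\Poi(r',c_{y'})}{\Poi(r,c_{y'})\,\Poi(r',c_y)}=\Big(\frac{r'}r\Big)^{c_{y'}-c_y}\ge1 .
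\]
Clearing the denominator, summing over $r,r'$ with weights $w^x_rw^{x'}_{r'}$, and dividing by $f_w(c_y)f_w(c_{y'})$ gives \eqref{eq:tp}.

Let $J=\{x:|S_x|>1\}$. For each $x\in J$, the open interval $(x-1,x)$ contains one of the $d-1$ interior breakpoints of the tiling, so $|J|\le d-1$. Let $a_x=\|w^x\|_1$. Then
\begin{equation}\label{eq:entry}
B_{xy}\le a_x\,\frac{\Poi(\lambda_x,c_y)}{f_w(c_y)}\qquad\text{if }x\notin J\text{ or }y=x .
\end{equation}
Indeed, if $x\notin J$ then $S_x=\{\lambda_x\}$ and equality holds, and if $y=x$ the inequality follows from the choice of $\lambda_x$ in Step 4. A permutation that fixes every point of $J$ uses only entries covered by \eqref{eq:entry}. Lemmas~\ref{lem:perm} and~\ref{lem:fix} therefore give
\[
e^{-N}\ \le\ \perm(B)\ \le\ N^{2(d-1)}\Big(\prod_{x=1}^Na_x\Big)\frac{N!\,F(\lambda)}{L(w)} .
\]
Finally $\sum_xa_x=1$, so $\prod_xa_x\le N^{-N}$ by AM--GM. Since $\kappa(N)=N^Ne^{-N}/N!$, the lemma follows.
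\end{proof}

\section{Algorithm and Proof of Theorem~\ref{thm:rand}}\label{sec:rand}

With randomness, all of Section~\ref{sec:det} can be replaced by one identity, and the sparsity of $w$ is no longer needed. The algorithm draws each mean from its posterior distribution.

\begin{algorithm}[H]
\caption{PosteriorPML$(\phi)$}\label{alg:post}
\begin{algorithmic}[1]
\State Compute $w$ as in Lemma~\ref{lem:solve}.
\State Independently for each $x\in[N]$, set $\lambda_x=r$ with probability $w_r\Poi(r,c_x)/f_w(c_x)$.
\State Return $p_\lambda=\lambda/\|\lambda\|_1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Posterior sampling]\label{lem:post}
For any $w\in\Delta^R$, the vector drawn in Step 2 satisfies $\E[L(w)/F(\lambda)]=1$.
\end{lemma}

\begin{proof}
Writing out the expectation,
\[
\E\Big[\frac{L(w)}{F(\lambda)}\Big]=\sum_{\lambda\in R^N}\frac{\prod_xw_{\lambda_x}}{F(\lambda)}\cdot\prod_x\Poi(\lambda_x,c_x).
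\]
The fraction is unchanged when the coordinates of $\lambda$ are permuted. So we may replace the last product by its average over all such permutations, which is $F(\lambda)$. What remains is $\sum_\lambda\prod_xw_{\lambda_x}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
By Lemma~\ref{lem:post} and Markov's inequality, $F(\lambda)\ge\delta L(w)$ with probability at least $1-\delta$. In that event Lemmas~\ref{lem:solve} and~\ref{lem:relax} give $F(\lambda)\ge\frac12\delta\gamma_\phi\max_{\mu\in R^N}F(\mu)$. By Lemma~\ref{lem:reduce}, the approximation factor is then at least $\delta\gamma_\phi/(4e)\ge\delta\gamma_\phi/11$. By \eqref{eq:rational}, the probabilities in Step 2 are rationals with $\poly(n)$ bits, so they can be sampled exactly in expected polynomial time.

It remains to bound $\gamma_\phi$. AM--GM gives $\prod_{j=1}^km_j\phi_j\le(n/k)^k$. The $m_j$ are distinct positive integers, so $\prod_{j=1}^km_j\ge k!\ge(k/e)^k$. Hence $\prod_{j=1}^k\phi_j\le(en/k^2)^k$, and
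\[
\frac1{\gamma_\phi}\le\prod_{j=1}^ke\sqrt{\phi_j}\le\Big(\frac{e\sqrt{en}}{k}\Big)^k\le\exp(\sqrt{en}).
\]
The last step uses $es\le e^s$ with $s=\sqrt{en}/k$.
\end{proof}

\appendix

\section{Remaining Proof from Section~\ref{sec:det}}\label{app:perm}

For completeness we include the tensoring argument of Bang and Friedland \cite{Ban76,Fri79}, which we need only for powers of two.

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
For a nonnegative $N\times N$ matrix $A$, let $A^{(t)}$ be obtained by replacing each entry $A_{xy}$ with a $t\times t$ block whose entries all equal $A_{xy}/t$. A permutation of $[tN]$ uses some number $T_{xy}$ of entries in block $(x,y)$, and all row and column sums of the matrix $T$ equal $t$. Each nonnegative integer matrix $T$ with these sums arises from exactly $(t!)^{2N}/\prod_{x,y}T_{xy}!$ permutations. Indeed, there are $(t!)^N/\prod T_{xy}!$ ways to assign the rows to blocks, as many for the columns, and $\prod T_{xy}!$ ways to match them within the blocks. Thus
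\begin{equation}\label{eq:blow}
\perm(A^{(t)})=\frac{(t!)^{2N}}{t^{tN}}\sum_T\prod_{x,y}\frac{A_{xy}^{T_{xy}}}{T_{xy}!}.
\end{equation}
For $t=2$ the factor in front is $1$. Moreover, each $T$ is then a sum of two permutation matrices, because a $2$-regular bipartite multigraph is a disjoint union of even cycles. So $\perm(A^{(2)})\le\perm(A)^2$ for nonnegative square matrices of every size. Since $(A^{(t)})^{(2)}=A^{(2t)}$, we get $\perm(B)^t\ge\perm(B^{(t)})$ whenever $t$ is a power of two.

Now keep $B$ fixed and let $t\to\infty$ through powers of two. By Birkhoff's theorem, $tB$ is a nonnegative combination of permutation matrices with total weight $t$. Rounding the weights to nonnegative integers with the same total gives an admissible $T$ with $T_{xy}=tB_{xy}+O(1)$. Stirling's formula gives $t!=(t/e)^te^{o(t)}$ and $T_{xy}!=(tB_{xy}/e)^{T_{xy}}e^{o(t)}$. Keeping only this term of \eqref{eq:blow},
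\[
\perm(B)^t\ \ge\ (t/e)^{2tN}\cdot t^{-tN}\cdot(e/t)^{tN}\cdot e^{o(t)}=e^{-tN+o(t)} .
\]
Taking $t$th roots and passing to the limit gives $\perm(B)\ge e^{-N}$.
\end{proof}

\end{document}
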